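# Polynomial Hardness of Training with Outliers under Exponential Noisy Parity or Continuous LWE Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** If a hyperplane separates all but a fraction $\eta$ of the data with margin $\gamma$, the soft margin Support Vector Machine achieves error $O(\eta/\gamma)$, up to an arbitrarily small additive term. We ask whether any fast training algorithm, with any kind of classifier, can replace the factor $1/\gamma$ by $(1/\gamma)^{o(1)}$. We prove that none can, assuming either exponential hardness of continuous LWE or a quantitative exponential hardness hypothesis for very noisy parity equations. For every $C$ there is $c>0$ such that no algorithm running in time $n^C$ predicts noticeably better than chance on all $n$-dimensional distributions with margin $1/n$ and outlier rate $n^{-c}$. Earlier lower bounds for arbitrary classifiers gave factors of the form $2^{\log^{1-\nu}n}$. Our exponent $c$ depends on $C$. The proof uses composed examples, that is, averages of equally labeled examples. We also prove a version for regression and an unconditional version for statistical query algorithms.

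**Keywords** Support Vector Machine · Outliers · Agnostic learning · Composed examples · Hardness of approximation

## 1 Introduction

The *Support Vector Machine* (SVM) handles erroneous examples through a soft margin, which limits the influence of each example. Balcázar, Dai, Tanaka and Watanabe [2] gave a provably fast way to train it. Following the geometry of Bennett and Bredensteiner [3], they viewed the soft margin problem as a hard margin problem on *composed examples*, the averages of $k$ examples of one class. They closed by suggesting that a training algorithm could lower the influence of suspected outliers as it runs. The purpose of this paper is to limit what this, or any other fast method, can achieve.

The usual measure is the *approximation ratio*: the factor by which the error of the trained classifier may exceed the fraction of outliers. For examples in the unit ball of $\mathbb R^n$ and margin $\gamma$, the soft margin SVM has ratio $O(1/\gamma)$. The algorithms of [4, 16] improve this by a factor $\sqrt{\log(1/\gamma)}$. Without a margin, ratio $O(n)$ is possible [15].

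Polynomial lower bounds are known for restricted algorithms. Daniely, Linial and Shalev-Shwartz [9] proved that efficient methods with a kernel fixed in advance gain at most a polylogarithmic factor over $1/\gamma$. For algorithms that must output a hyperplane, a polynomial lower bound follows from the Sliding Scale Conjecture and $\mathrm{NP}\ne\mathrm{RP}$ [11]. Neither result covers an algorithm that builds its kernel from the data or combines many classifiers.

For arbitrary classifiers, the bounds that we know of are subpolynomial. Daniely [8] excluded ratio $2^{\log^{1-\nu}n}$, for every $\nu>0$, under a strong assumption on refuting random XOR formulas. Bounds of the same form follow from subexponential lattice assumptions [12, 17]. See also [10] for statistical queries.

We show that, under either of the two hypotheses of Sect. 2.1, *no polynomial-time training algorithm has ratio $n^{o(1)}$ or $(1/\gamma)^{o(1)}$*. Under the continuous LWE hypothesis, time $n^C$ forces ratio $n^{\Omega(1/(C\log^2C))}$ at margin $1/n$, for infinitely many $n$. For statistical query algorithms no hypothesis is needed, and the exponent depends only weakly on the number of queries. With $n^C$ queries of tolerance $n^{-C_0}$, where $2\le C_0\le C$, it is $\Omega(1/(C_0\log^2C))$.

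Our reduction has two steps. The first replaces a hard oscillating function by a low degree polynomial that agrees with it, exactly or nearly, on most inputs. This idea is not ours. It appears in [8, 10, 12, 17] and in the work of Alman and Williams on matrix rigidity [1]. Noisy parities were already used against halfspace learners in [13].

The second step forms composed examples. Averaging $k$ examples reduces random label noise exponentially in $k$, while it multiplies the failure probability of the polynomial only by $k$. Thus we can start from parity equations that are barely better than random and still obtain a polynomially small outlier rate. This matters because parities with constant noise are solvable in subexponential time [6], which is too fast for our argument. For continuous LWE our reduction is close to those of [12, 17], and the main change is the range of parameters.

We do not obtain one exponent $c$ that works against all polynomial running times. In particular, we do not exclude a polynomial-time algorithm with ratio $\gamma^{-1/2}$. We return to this gap in Sect. 6.

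## 2 Training with Outliers, and Noisy Equations

Let $B_n$ be the Euclidean unit ball of $\mathbb R^n$. For a distribution $\mathcal P$ on $B_n\times\{1,-1\}$, the *outlier rate* at margin $\gamma$ is

$$\mathrm{out}_\gamma(\mathcal P)=\inf_{\|\boldsymbol w\|\le1}\ \Pr_{(\boldsymbol x,y)\sim\mathcal P}[\,y\,\boldsymbol w\cdot\boldsymbol x\le\gamma\,].$$

A training algorithm draws examples from $\mathcal P$ and outputs a classifier, which may be any program. It has *ratio* $\alpha$ if, given $\gamma$ and $\epsilon$, with probability at least $2/3$ its classifier has error at most $\alpha\cdot\mathrm{out}_\gamma(\mathcal P)+\epsilon$. It is *polynomial-time* if both training and evaluating the classifier take time polynomial in $n$, $1/\gamma$ and $1/\epsilon$.

We prove hardness of a weaker task. An algorithm *tolerates outlier rate $\eta(n)$ in time $T(n)$* if the following holds for all sufficiently large $n$. Whenever $\mathrm{out}_{1/n}(\mathcal P)\le\eta(n)$, it outputs with probability at least $2/3$ a classifier of error at most $1/2-1/T(n)$. Here $T(n)$ bounds the training time, the number of examples, and the time for one evaluation. By adding a clock, we may assume that these bounds hold on every input.

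**Remarks on Notations** We use $n$ for the dimension of the training examples, $k$ for the number of examples in a composed example, and $p$ for the size of the hard problem. The outlier rate will be $2^{-\ell}$. Logarithms are to base 2.

### 2.1 Two Hard Problems

In both problems an algorithm draws independent samples and must decide whether they are *planted* or *null*. It *solves* the problem if it accepts with probability at least $0.6$ in the planted case, for every secret, and with probability at most $0.1$ in the null case.

**Continuous LWE, $\mathrm{CLWE}(p,\omega)$.** A sample is $(\boldsymbol a,\theta)$ with $\boldsymbol a\sim N(0,I_p)$. In the planted case,
$$\theta=\omega\sqrt p\;\boldsymbol s\cdot\boldsymbol a+\zeta \pmod{2\pi}$$
for a secret unit vector $\boldsymbol s$ and independent noise $\zeta\sim N(0,1)$. In the null case, $\theta$ is uniform and independent of $\boldsymbol a$.

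**Noisy parity, $\mathrm{LPN}(p,\beta)$.** A sample is $(\boldsymbol a,b)$ with $\boldsymbol a$ uniform in $\{0,1\}^p$. In the planted case, $b=(-1)^{\boldsymbol s\cdot\boldsymbol a}\,\xi$ for a secret $\boldsymbol s\in\{0,1\}^p$ and an independent sign $\xi$ of mean $\beta$. In the null case, $b$ is an independent uniform sign.

**Hypothesis A** *There are constants $\omega\ge1$ and $c_0>0$ such that no algorithm solves $\mathrm{CLWE}(p,\omega)$ in time $2^{c_0p}$ for all large $p$.*

**Hypothesis B** *For infinitely many integers $r$, no algorithm solves $\mathrm{LPN}(p,2^{-\lfloor p/r\rfloor})$ in time $2^{p/r^{1/3}}$ for all large $p$.*

Both hypotheses are unproved, and either one suffices for us. Bruna, Regev, Song and Tang [7] introduced the first problem and gave a quantum reduction to it from approximate worst case lattice problems. The best known algorithms for those problems take exponential time. We use this only as motivation.

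For the second problem, the method of Blum, Kalai and Wasserman [6] takes time $2^{O(p/\log r)}$. Hypothesis B therefore asks for much less than the optimality of their method. Deciding is also as hard as finding the secret, up to polynomial factors: replacing $a_i$ by a fresh bit leaves the samples planted if $s_i=0$ and makes them null if $s_i=1$.

## 3 Composed Examples from Noisy Equations

Throughout this section, $\ell\ge10$ and $p\ge100\ell$ are integers.

### 3.1 The Effect of Composition

Let $\boldsymbol x$ be a random vector in $B_d$. We call it *symmetric* if $-\boldsymbol x$ has the same distribution. We call it *$(\ell,W)$-tilted* if there are a vector $\boldsymbol u$ with $\|\boldsymbol u\|\le W$ and a random variable $\xi\in[-1,1]$, on the same probability space, such that

$$\beta:=\mathrm E[\xi]\ge2^{-\ell}\qquad\text{and}\qquad\Pr\big[\,|\boldsymbol u\cdot\boldsymbol x-\xi|>2^{-\ell-2}\,\big]\le2^{-5\ell}.\tag{1}$$

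Put $k=8^\ell$. Draw a uniform label $y$ and independent copies $\boldsymbol x_1,\dots,\boldsymbol x_k$ of $\boldsymbol x$. Regard each $y\boldsymbol x_i$ as an example with label $y$, and form the composed example

$$\boldsymbol z=\frac{y\boldsymbol x_1+\cdots+y\boldsymbol x_k}{k}\in B_d .\tag{2}$$

**Lemma 3.1**

(a) *If $\boldsymbol x$ is symmetric, then $y$ is independent of $\boldsymbol z$.*

(b) *If $\boldsymbol x$ is $(\ell,W)$-tilted, then with probability at least $1-2^{-\ell}$,*
$$\beta/2\le y\,\boldsymbol u\cdot\boldsymbol z\le3\beta/2 .$$

*Proof* (a) A sum of independent symmetric vectors is symmetric, so $\boldsymbol z$ has the same distribution for both labels.

(b) Let $\xi_i$ be the variable that accompanies $\boldsymbol x_i$. By the union bound, except with probability $k2^{-5\ell}=2^{-2\ell}$, we have $|\boldsymbol u\cdot\boldsymbol x_i-\xi_i|\le\beta/4$ for every $i$. By Hoeffding's inequality, the average of the $\xi_i$ differs from $\beta$ by more than $\beta/4$ with probability at most

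$$2e^{-k\beta^2/32}\le2e^{-2^\ell/32}\le2e^{-3\ell}\le2^{-2\ell}.$$

The claim follows because $y\,\boldsymbol u\cdot\boldsymbol z$ is the average of the numbers $\boldsymbol u\cdot\boldsymbol x_i$. □

### 3.2 Attributes for the Two Problems

We state the parity construction for biased inputs as well, since we need this case in Sect. 6.

**Lemma 3.2** *Let $P\ge p$. Let $\boldsymbol a\in\{0,1\}^P$ have independent coordinates of mean $q$, where $qP\le p$. There are numbers $d,W$ with*
$$\log d,\ \log W=O\big(\sqrt{p\ell}\,\log(P/\ell)\big)$$
*and a map $\phi:\{0,1\}^P\to B_d$, computable in time $d^{O(1)}$, with the following property. For every $\boldsymbol s\in\{0,1\}^P$, some $\boldsymbol u$ with $\|\boldsymbol u\|\le W$ satisfies*
$$\Pr\big[\boldsymbol u\cdot\phi(\boldsymbol a)\ne(-1)^{\boldsymbol s\cdot\boldsymbol a}\big]\le2^{-5\ell}.$$

*Proof* Put $h=\lceil4\sqrt{p\ell}\,\rceil$ and $t=2h$. Then $\ell\le t\le p$. Let $\phi(\boldsymbol a)$ list the monomials $\prod_{i\in I}a_i$ with $|I|\le t$, each divided by $\sqrt d$. Here $d\le(eP/t)^t$ is the number of these monomials.

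Fix $\boldsymbol s$. The integer $J=\boldsymbol s\cdot\boldsymbol a$ is binomial with mean $\mu\le p$. Bernstein's inequality gives

$$\Pr[\,|J-\mu|\ge h\,]\le2e^{-h^2/(3p)}\le2e^{-16\ell/3}\le2^{-5\ell}.$$

Put $j_0=\lfloor\mu\rfloor-h$ and define the polynomial

$$Q(j)=(-1)^{j_0}\sum_{i=0}^t(-2)^i\binom{j-j_0}{i}.$$

By the binomial theorem, $Q(j)=(-1)^j$ for the integers $j_0\le j\le j_0+t$. Hence $Q(J)=(-1)^J$ whenever $|J-\mu|<h$.

It remains to bound the coefficients. For integers $0\le j\le t$ we have $|j-j_0|\le2p$, and so

$$|Q(j)|\le2^t\sum_{i\le t}\binom{3p}{i}\le(6ep/t)^t.$$

Write $Q(j)=\sum_{i\le t}c_i\binom ji$. The coefficient $c_i$ is the $i$th forward difference of $Q$ at zero, so $|c_i|\le(12ep/t)^t$. Also, $\binom Ji$ is the sum of the monomials with $|I|=i$ and $I$ contained in the support of $\boldsymbol s$. Therefore $Q(J)=\boldsymbol u\cdot\phi(\boldsymbol a)$ for a vector of norm at most $W=d\,(12ep/t)^t$. □

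For $\mathrm{LPN}(p,\beta)$ with $\beta\ge2^{-\ell}$, take $P=p$, $q=1/2$ and $\boldsymbol x=b\,\phi(\boldsymbol a)$. This vector is symmetric in the null case. In the planted case it is $(\ell,W)$-tilted, with $\xi$ the noise sign.

**Lemma 3.3** *Fix $\omega\ge1$. There are $d,W$ with $\log d,\log W=O(\sqrt{p\ell}\,\log(p/\ell))$ such that a sample of $\mathrm{CLWE}(p,\omega)$ can be mapped, in $d^{O(1)}$ real operations, to a vector $\boldsymbol x\in B_d$ that is symmetric in the null case and $(\ell,W)$-tilted in the planted case.*

*Proof* Put $t=\lceil17\omega\sqrt{p\ell}\,\rceil$, so that $t\le2\omega p$. Put $\hat{\boldsymbol a}=\boldsymbol a/(2\sqrt p)$ and

$$\psi(\boldsymbol a)=\frac1{\sqrt{t+1}}\big(1,\hat{\boldsymbol a},\hat{\boldsymbol a}^{\otimes2},\dots,\hat{\boldsymbol a}^{\otimes t}\big),$$

with each power written in an orthonormal basis of the symmetric tensors. Define $\boldsymbol x=(\cos\theta\,\psi(\boldsymbol a),\ \sin\theta\,\psi(\boldsymbol a))$ if $\|\hat{\boldsymbol a}\|\le1$, and $\boldsymbol x=\boldsymbol 0$ otherwise. Then $\|\boldsymbol x\|\le1$, and the dimension is

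$$d=2\binom{p+t}{t}\le2\big(e(1+p/t)\big)^t.$$

In the null case, replacing $\theta$ by $\theta+\pi$ shows that $\boldsymbol x$ is symmetric.

In the planted case, let $\tau=\omega\sqrt p\,\boldsymbol s\cdot\boldsymbol a$ and $\xi=\cos(\theta-\tau)=\cos\zeta$. Then $\mathrm E[\xi]=e^{-1/2}\ge2^{-\ell}$. Since $\tau^j=(2\omega p)^j\,\boldsymbol s^{\otimes j}\cdot\hat{\boldsymbol a}^{\otimes j}$, there is a vector $\boldsymbol u$ such that, whenever $\|\hat{\boldsymbol a}\|\le1$,

$$\boldsymbol u\cdot\boldsymbol x=\mathrm{Re}\Big(e^{-\mathrm i\theta}\sum_{j\le t}\frac{(\mathrm i\tau)^j}{j!}\Big).$$

Its norm is at most

$$\sqrt{t+1}\,\sum_{j\le t}\frac{(2\omega p)^j}{j!}\le\sqrt{t+1}\,\Big(\frac{2e\omega p}{t}\Big)^t=:W.$$

By Gaussian concentration, both $\|\hat{\boldsymbol a}\|\le1$ and $|\boldsymbol s\cdot\boldsymbol a|\le3\sqrt\ell$ hold except with probability $e^{-p/2}+2e^{-9\ell/2}\le2^{-5\ell}$. When they hold, $|\tau|\le3\omega\sqrt{p\ell}$, and Taylor's theorem gives

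$$|\boldsymbol u\cdot\boldsymbol x-\xi|\le\frac{|\tau|^{t+1}}{(t+1)!}\le\Big(\frac{3e}{17}\Big)^{t+1}\le2^{-\ell-2}.$$

This proves (1). □

It is instructive to see how an SVM fails on these data. In the parity construction, suppose that $\boldsymbol s$ has more than $t$ ones. Then $(-1)^{\boldsymbol s\cdot\boldsymbol a}$ is orthogonal to every attribute, so both classes of composed examples have mean zero. Almost all composed examples are separated with a margin, but the few outliers lie far enough away to cancel this separation in the mean.

## 4 Our Lower Bound

For a sufficiently large constant $K$, depending only on $\omega$, put

$$L=\big\lceil K\sqrt{p\ell}\,\log(p/\ell)\big\rceil,\qquad n=2^L.\tag{3}$$

By the lemmas above, we may choose $K$ so that $n\ge\max(d,\,k,\,2^{\ell+2}W)$ for both problems. Pad the composed examples with zeros to dimension $n$. Each can be generated in time $n^{O(1)}$.

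In the planted case, Lemma 3.1 shows that $\boldsymbol w=\boldsymbol u/W$ satisfies $y\,\boldsymbol w\cdot\boldsymbol z\ge2/n$ except with probability $2^{-\ell}$. Hence the distribution $\mathcal P$ of $(\boldsymbol z,y)$ satisfies

$$\mathrm{out}_{1/n}(\mathcal P)\le2^{-\ell}.\tag{4}$$

High precision is not needed. Rounding the coordinates of $\boldsymbol z$ toward zero to multiples of $n^{-3}$ preserves both (4) and Lemma 3.1(a).

Given a training algorithm $A$ with time bound $T=T(n)$, we use the procedure in Fig. 1.

```
procedure Distinguish
  run A, answering each request for an example
      with a fresh composed example (z, y) as in (2);
  f ← the classifier returned by A;
  test f on ⌈100 T²⌉ fresh composed examples;
  if the observed error is at most 1/2 − 1/(2T)
      then accept else reject;
end-procedure.
```

**Fig. 1** Solving noisy equations with a training algorithm

**Lemma 4.1** *Suppose that $A$ tolerates outlier rate $\eta(n)$ in time $T(n)$. Let $10\le\ell\le p/100$, define $n$ by (3), and suppose that $p$ is sufficiently large and $\eta(n)\ge2^{-\ell}$. Then Distinguish solves $\mathrm{CLWE}(p,\omega)$, and also $\mathrm{LPN}(p,\beta)$ for every $\beta\ge2^{-\ell}$. Its running time is at most $(nT)^{K_1}$ for a constant $K_1$.*

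*Proof* In the planted case, (4) implies that $f$ has error at most $1/2-1/T$ with probability at least $2/3$. In the null case, every classifier has error exactly $1/2$, by Lemma 3.1(a). By Hoeffding's inequality, the observed error differs from the true error by less than $1/(2T)$, except with probability $2e^{-50}$. This gives the required acceptance probabilities. The procedure generates $O(T^2)$ composed examples and evaluates $f$ at most $O(T^2)$ times, which gives the time bound. □

We now take $\ell$ to be a small constant fraction of $p$.

**Theorem 4.2** *Assume Hypothesis A or Hypothesis B. For every $C\ge2$ there is $c>0$ such that no algorithm tolerates outlier rate $n^{-c}$ in time $n^C$. Under Hypothesis A, one can take*
$$c=\frac{\kappa}{C\log^2C},$$
*where $\kappa>0$ depends only on the constants in the hypothesis.*

*Proof* Fix an integer $r\ge100$ and put $\ell=\lfloor p/r\rfloor$. For large $p$,

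$$\ell\ge\frac p{2r}\qquad\text{and}\qquad L\le\frac{3Kp\log r}{\sqrt r}.$$

Define $c_r=1/(6K\sqrt r\,\log r)$. Then $c_rL\le\ell$, that is, $n^{-c_r}\ge2^{-\ell}$.

Suppose that an algorithm tolerates outlier rate $n^{-c}$ in time $n^C$, for some $c\le c_r$. By Lemma 4.1, both $\mathrm{CLWE}(p,\omega)$ and $\mathrm{LPN}(p,2^{-\ell})$ are solvable for all large $p$ in time

$$2^{K_1(C+1)L}\le2^{\rho p},\qquad\text{where }\ \rho=\frac{6KK_1C\log r}{\sqrt r}.$$

Under Hypothesis B, choose $r$ among the integers that it provides, large enough that $\rho\le r^{-1/3}$. This is a contradiction.

Under Hypothesis A, choose $r=\lceil(K_2C\log C)^2\rceil$. Since $\log r=O(\log K_2+\log C)$, a sufficiently large constant $K_2$ gives $\rho\le c_0$ for every $C\ge2$. This is again a contradiction, and for this choice $c_r=\Omega(1/(C\log^2C))$. □

**Corollary 4.3** *Assume Hypothesis A or Hypothesis B. For every polynomial-time training algorithm there is $c>0$ such that its ratio in dimension $n$ at margin $1/n$ exceeds $n^c/10$ for infinitely many $n$. In particular, no such algorithm has ratio $(1/\gamma)^{o(1)}$ or $n^{o(1)}$.*

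*Proof* With $\gamma=1/n$ and $\epsilon=1/10$, the algorithm runs in time $n^C$ for some $C\ge2$. Take $c$ from Theorem 4.2. If the ratio were at most $n^c/10$ for all large $n$, the algorithm would achieve error $1/5$ at outlier rate $n^{-c}$, contradicting the theorem. □

Since $\mathrm{out}_0\le\mathrm{out}_\gamma$, the corollary also covers algorithms that compete with the best hyperplane without a margin.

A slightly weaker conclusion follows from noisy parity with the ordinary noise rate $1/4$.

**Corollary 4.4** *Suppose that $\mathrm{LPN}(p,1/2)$ cannot be solved in time $2^{o(p/\log p)}$. Then, for every $\nu>0$, no polynomial-time training algorithm has ratio $n^{1/(\log\log n)^{1+\nu}}$ at margin $1/n$.*

*Proof* An algorithm with this ratio $\alpha(n)$ tolerates outlier rate $1/(10\alpha(n))$. Take $\ell=\lfloor p/(\log p)^{2+\nu}\rfloor$. Then

$$L=\Theta\Big(\frac{p\log\log p}{(\log p)^{1+\nu/2}}\Big)=o\Big(\frac p{\log p}\Big),\qquad\log\alpha(n)=\frac L{(\log L)^{1+\nu}}=o(\ell).$$

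Lemma 4.1 therefore applies and gives running time $2^{O(L)}=2^{o(p/\log p)}$. □

## 5 Extension to Support Vector Regression

In regression with the $\epsilon$-insensitive loss, the outliers are the examples outside a tube around the hyperplane. Lemma 3.1 bounds $y\,\boldsymbol u\cdot\boldsymbol z$ from both sides, so the same composed examples apply here.

**Theorem 5.1** *Assume Hypothesis A or Hypothesis B, and let $C,c$ be as in Theorem 4.2. No algorithm with training and evaluation time $n^C$ performs the following task for all large $n$. It is given examples from a distribution on $B_n\times[-1,1]$ for which some $\boldsymbol w$ with $\|\boldsymbol w\|\le n$ satisfies*
$$\Pr\big[\,|\boldsymbol w\cdot\boldsymbol x-y|>1/2\,\big]\le n^{-c}.$$
*With probability at least $2/3$, it must output a function $f$ with $\Pr[\,|f(\boldsymbol x)-y|<1\,]\ge1/2+n^{-C}$.*

*Proof* In the planted case take $\boldsymbol w=\boldsymbol u/\beta$, whose norm is at most $2^\ell W\le n$. By Lemma 3.1(b), $|\boldsymbol w\cdot\boldsymbol z-y|\le1/2$ except with probability $2^{-\ell}$. Since $y=\pm1$, the inequality $|f(\boldsymbol z)-y|<1$ implies that $f(\boldsymbol z)$ has sign $y$. We may therefore use the sign of $f$ in Distinguish and repeat the proof of Theorem 4.2. □

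## 6 Unconditional Bounds for Statistical Queries

A *statistical query algorithm* [14] submits functions $g(\boldsymbol x,y)\in[-1,1]$ and receives their expectations up to an adversarial error $\tau$, the *tolerance*. Its computation is otherwise unrestricted. We first recall the standard counting argument, which goes back to [5].

**Lemma 6.1** *Let $f_1,\dots,f_M$ be $\pm1$-valued functions of a random input $\boldsymbol a$, with $|\mathrm E[f_if_j]|\le\tau^2/2$ for $i\ne j$. Suppose that an algorithm makes at most $N$ queries of tolerance $\tau$ to the distribution of $(\boldsymbol a,f_i(\boldsymbol a))$ and, for every $i$, achieves error at most $1/2-\tau$ with probability at least $2/3$. Then $M\le3(N+1)/\tau^2$.*

*Proof* For a function $g(\boldsymbol a)\in[-1,1]$, let $I=\{i:|\mathrm E[gf_i]|>\tau\}$. With suitable signs, the Cauchy–Schwarz inequality gives

$$|I|^2\tau^2\le\mathrm E\Big[\Big(\sum_{i\in I}\pm f_i\Big)^2\Big]\le|I|+|I|^2\tau^2/2.$$

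Hence $|I|\le2/\tau^2$.

Write each query as $g_0(\boldsymbol a)+y\,g_1(\boldsymbol a)$, where $|g_1|\le1$. Let the oracle answer $\mathrm E[g_0]$ whenever this is allowed. Fix the coins of the algorithm and consider the run in which every answer has this form. For all but $2(N+1)/\tau^2$ indices $i$, this is the actual run, and its classifier has correlation at most $\tau$ with $f_i$. For those indices the error is at least $1/2-\tau/2$. Averaging over $i$ and the coins gives $2/3\le2(N+1)/(\tau^2M)$. □

Sparse equations, as used in [8], allow many more secrets at a small cost in the dimension. This separates the number of queries from their tolerance.

**Theorem 6.2** *There is an absolute constant $\kappa>0$ with the following property. Let $2\le C_0\le C$ and $c=\kappa/(C_0\log^2C)$. For infinitely many $n$, no algorithm making $n^C$ queries of tolerance $n^{-C_0}$ achieves error $1/2-n^{-C_0}$, with probability $2/3$, on every distribution with $\mathrm{out}_{1/n}\le n^{-c}$. This holds even if the distribution of $\boldsymbol x$ is known.*

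*Proof* Put $\Lambda=\lceil9C\rceil$ and $r=\lceil(K_3C_0\log C)^2\rceil$, where $K_3\ge10$ is a constant. For large $\ell$, apply Lemma 3.2 with $p=r\ell$, $P=\Lambda p$ and $q=1/\Lambda$. For a sufficiently large absolute constant $K_4$, the choice

$$L=\Big\lceil\frac{K_4\,p\log(\Lambda r)}{\sqrt r}\Big\rceil,\qquad n=2^L$$

gives $n\ge\max(d,2W)$. Since $\log(\Lambda r)=O(\log K_3+\log C)$, we can fix $K_3$ so that $C_0L\le p/8$ for all large $\ell$.

For each secret $\boldsymbol s$, consider the examples $(\phi(\boldsymbol a),(-1)^{\boldsymbol s\cdot\boldsymbol a})$, padded to dimension $n$. Their unlabeled distribution does not depend on $\boldsymbol s$. By Lemma 3.2, their outlier rate at margin $1/n$ is at most $2^{-5\ell}$. This is at most $n^{-c}$ for a suitable $\kappa$, because

$$\frac\ell L=\Omega\Big(\frac1{\sqrt r\,\log(\Lambda r)}\Big)=\Omega\Big(\frac1{C_0\log^2C}\Big).$$

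A Hamming ball of radius $P/4$ contains at most a fraction $e^{-P/8}$ of all strings. We can thus choose greedily $M\ge2^{P/8}$ secrets at pairwise distance at least $P/4$. Parities at distance $\Delta$ have correlation $(1-2q)^\Delta$, which for these secrets lies in $[0,e^{-p/2}]$.

The tolerance is $\tau=n^{-C_0}\ge2^{-p/8}$, so $e^{-p/2}\le\tau^2/2$. If the algorithm existed, Lemma 6.1 would give

$$2^{9Cp/8}\le M\le3(n^C+1)/\tau^2\le6\cdot2^{Cp/16+p/4},$$

which is false for large $\ell$. □

**Some Remarks on the Remaining Gap** Our exponents tend to zero as the algorithm is given more resources, whereas the upper bounds cited in Sect. 1 have exponent one. Without a margin, a polynomial improvement of the upper bound by statistical queries would have a strong consequence in circuit complexity. The following argument translates an observation of Alman and Williams [1] into the language of learning.

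**Proposition 6.3** *Suppose that, for some $0<\nu<1$ and $C\ge1$, an algorithm with $n^C$ queries of tolerance $n^{-C}$ achieves error $n^{1-\nu}\,\mathrm{out}_0(\mathcal P)+1/10$, with probability $2/3$, for every $\mathcal P$ and all large $n$. Then the inner product modulo 2 of two $p$-bit vectors requires depth-two threshold circuits of size $2^{\Omega(p)}$, even with unrestricted weights.*

*Proof* Take such a circuit on inputs $(\boldsymbol s,\boldsymbol a)$ with $\sigma\ge p$ bottom gates. Here direct input wires count as gates, and dummy gates may be added. Shift the top threshold so that it has no ties. Let $R$ be the least power of two that is at least $(20\sigma^2)^{1/\nu}$. If $R>2^p$, we are done.

For each bottom gate, sort the strings $\boldsymbol a$ by their contribution to its weighted sum, and cut the list into $R$ equal groups. Represent $\boldsymbol a$ by the indicators of its groups together with a constant attribute, scaled into $B_n$, where $n=\sigma R+1$.

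For fixed $\boldsymbol s$, each bottom gate is constant on all but at most one of its groups. Hence some hyperplane computes $(-1)^{\boldsymbol s\cdot\boldsymbol a}$ on all but a fraction $\sigma/R$ of the uniform inputs. Since $n^{1-\nu}\sigma/R\le2\sigma^2R^{-\nu}\le1/10$, the algorithm learns every parity with error at most $1/5$. The parities are orthogonal, so Lemma 6.1 gives $2^p\le6n^{3C}$. As $n=\sigma^{O(1/\nu)}$, we obtain $\sigma=2^{\Omega(p)}$. □

Whether a single exponent $c>0$ is hard for all polynomial-time training algorithms remains open.
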